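\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}

\title{Linear versus Nonlinear Perfect Secret Key Generation\\ for Star Hypergraphical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Chatterjee and Sethi generate perfect secret keys from hypergraphical sources by packing star hypergraphs and running a linear scheme on each star. We determine, up to absolute constants, how much linearity can cost on a star. Over all stars with at most $m$ parties, with no bound on the size or multiplicity of the hyperedges, the largest ratio between the best key rate at blocklength $\ell$ and the best linear key rate at blocklength $n\ge\ell$ is
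\[
\Theta\Big(1+\frac{\ell\log m}{n(\ell+\log n)}\Big).
\]
In particular, there are uniform stars on which a nonlinear scheme achieves capacity at blocklength one, while linear schemes need blocklength $\Omega(\log m/\log\log m)$ to reach half of capacity. There are also uniform stars on which, at blocklength one, quadratic messages give $\Omega(\log m)$ key bits and linear messages give exactly two. As a consequence of the main construction, for every large $R$ some multicast network with three messages and at most $R$ receivers is solvable over an alphabet of size $(\log R)^{O(1)}$, although every scalar or vector linear solution needs an alphabet of size $R^{\Omega(1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties observe correlated random variables and talk over a public channel. Their aim is to end up with a common key about which the conversation reveals nothing. The problem goes back to Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC} for two parties, and to Csisz\'ar and Narayan \cite{CN} in general. The best key rate in the limit of many observations is the \emph{secret key capacity} $C$. It was determined in \cite{CN} and expressed as a minimum over partitions by Chan and Zheng \cite{CZ}.

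A key is \emph{perfect} if recovery, uniformity and secrecy all hold exactly at a finite blocklength. For sources defined by graphs, Nitinawarat and Narayan \cite{NN} obtained perfect keys of rate $C$ from spanning tree packings. For \emph{hypergraphical sources}, in which each hyperedge carries random bits seen by its vertices, linear communication gives perfect keys of rate $C$ at a suitable blocklength \cite{ChanLin,ChanDelay}. Linear schemes that use a single observation are studied in \cite{CH,CKVZ}.

Mukherjee, Chatterjee and Sethi \cite{MCS} recently gave explicit capacity achieving schemes of short blocklength for complete uniform hypergraphs and for several classes of 3-uniform hypergraphs. Their building blocks are \emph{star hypergraphs}, in which one party belongs to every hyperedge. Each star that they use as a block reaches its capacity at blocklength one with linear communication. The overall scheme is therefore linear, and it would remain so with any other choice of blocks carrying linear schemes. We ask how far such schemes can be improved by giving up linearity, and we answer this for stars.

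Key generation on a star is closely tied to multicast over a three-layer network, and the nearest earlier results come from network coding. Linear codes solve every solvable multicast network \cite{LYC}, and any field with at least as many elements as there are receivers suffices \cite{Jaggi}. Over small alphabets nonlinear codes can do better. Rasala Lehman and Lehman \cite{LL} found a network with a ternary solution whose scalar linear solutions need five symbols. Dougherty, Freiling and Zeger \cite{DFZ04} showed that a binary solvable multicast network with three or more messages need not have a binary scalar linear solution, and that this cannot happen with two messages; see also Riis \cite{Riis}. Etzion and Wachter-Zeh \cite{EW} found much larger gaps between scalar linear and vector linear codes, with alphabet sizes $q^{\Omega(d^2)}$ against $q^d$; see also \cite{Cai}. Both of those kinds of codes count as linear here. Outside multicast, nonlinear codes can have a higher rate even asymptotically \cite{DFZ05,BKL}. For multicast we know of no earlier separation between vector linear and nonlinear codes that is unbounded in rate or superpolynomial in alphabet size.

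We make two contributions. The first concerns blocklength one. For each $k\ge2$ we construct a uniform star on $2^{O(k)}$ parties where quadratic messages give $k$ bits, which is the capacity, while linear messages give exactly two bits. No star can have a smaller linear key in this situation, and no hypergraph on $m$ vertices can have a ratio of larger order than $\log m$. We also give an explicit star that is uniform and Type-$\cS$, like the blocks of \cite{MCS}. Its capacity $k$ is achieved at blocklength one, but not by any linear scheme of blocklength below $2^k/(7k)$.

The second contribution is our main result. For all $m$ and all $\ell\le n$, we determine up to absolute constants the largest advantage that a general scheme of blocklength $\ell$ can have over linear schemes of blocklength $n$ on a star (Theorem~\ref{thm:ratio}). The construction works against linear codes over every finite field. It therefore gives an exponential gap between the nonlinear and the vector linear alphabet sizes of multicast networks (Corollary~\ref{cor:multicast}). The hyperedges in all our examples grow with $m$, and we claim no separation for 3-uniform hypergraphs.

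Section~\ref{sec:prelim} sets up the model and translates keys on stars into codes. Section~\ref{sec:one} treats blocklength one, Section~\ref{sec:all} treats arbitrary blocklengths, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Hypergraphical sources and perfect keys}

We use the model of \cite{MCS}. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. A hypergraph has a vertex set $\cM$ of $m\ge 2$ parties and a multiset $\cE$ of hyperedges. It is \emph{uniform} if all hyperedges have the same size. At blocklength $n$, the hyperedges carry independent uniform vectors $\xi_e\in\F_2^n$. Party $i$ observes $\xi_e$ for $e\in\cE_i:=\{e:i\in e\}$. The parties communicate publicly and interactively, without private randomness, and produce a transcript $F$.

\begin{definition}
A \emph{perfect secret key} is a random variable $K$ that is uniform on a finite set $\cK$, is independent of $F$, and can be computed without error by every party from $F$ and its own observation. We write $P_n$ for the largest value of $\log|\cK|$ at blocklength $n$. We write $L_n$ for the largest value when each party's message must be an $\F_2$-linear function of the bits it observes. The key itself is not required to be linear.\footnote{Letting a message also depend linearly on earlier messages changes nothing, since everyone can subtract that part.}
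\end{definition}

The capacity of the source is \cite{CZ}
\begin{equation}\label{eq:cap}
C=\min_{\cP}\frac{1}{|\cP|-1}\Big(\sum_{B\in\cP}\big|\{e:e\cap B\ne\emptyset\}\big|-|\cE|\Big),
\end{equation}
where $\cP$ ranges over the partitions of $\cM$ into at least two parts. The source is \emph{Type-$\cS$} if the partition into singletons attains the minimum. We always have $nL_1\le L_n\le P_n\le nC$.

\subsection{Stars and admissible codes}

A \emph{star} is a hypergraph with a distinguished vertex, the \emph{anchor}, that lies in every hyperedge. We call the other vertices \emph{leaves}, and we call $\cE_i$ the \emph{view} of leaf $i$. A star is thus specified by an index set $\cE$ and a list of views. We assume that all views are nonempty.

In \eqref{eq:cap}, the part containing the anchor cancels the term $|\cE|$. It follows that the capacity of a star is the size of its smallest view, and that a star is Type-$\cS$ exactly when all its views have the same size.

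\begin{definition}
Let $A$ be a finite alphabet. A code $W\subseteq A^{\cE}$ is \emph{admissible} for a star if any two distinct words of $W$ have distinct restrictions to every view. For a finite field $\F$ and $d\ge1$, let $\lambda(\F,d)$ be the largest dimension of an admissible $\F$-subspace of $(\F^d)^{\cE}$.
\end{definition}

A subspace is admissible exactly when none of its nonzero words vanishes on a view. The next lemma is a finite-blocklength form, for stars, of the connection between key agreement and network coding in \cite{CZ,ChanLin}.

\begin{lemma}\label{lem:codes}
Fix a star and let $A=\F_2^n$.
\begin{enumerate}
\item[(a)] There is an admissible code in $A^{\cE}$ with $2^{P_n}$ words.
\item[(b)] Let $I\subseteq\cE$, and let $f_e:A^I\to A$, $e\in\cE$, be functions with $f_e(x)=x_e$ for $e\in I$. Suppose that the code $\{(f_e(x))_{e\in\cE}:x\in A^I\}$ is admissible. Then $\xi_I=(\xi_e)_{e\in I}$ is a perfect secret key when the anchor announces $\xi_e+f_e(\xi_I)$ for all $e\notin I$.
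\item[(c)] $L_n=\lambda(\F_2,n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:prelim}. \end{IEEEproof}

The repetition code is admissible, so $L_n\ge n$. We need three further guarantees for linear schemes. The first is a Varshamov-type bound. The third is essentially the two-message theorem of \cite{DFZ04} for three-layer networks.

\begin{lemma}\label{lem:linear}
Every star satisfies the following.
\begin{enumerate}
\item[(a)] $L_n\ge nC-\log(m-1)$.
\item[(b)] If $\ell\le n$ and $s=\min\{2^{P_\ell},\lfloor n/\ell\rfloor+1\}$, then $L_n\ge n\lceil(\log s)/\ell\rceil$.
\item[(c)] If $P_1\ge2$, then $L_1\ge2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:prelim}. \end{IEEEproof}

In our examples we choose a nonlinear code first and then build a star around it. Let $\Omega=A^k$. A \emph{pair} is a two-element subset of $\Omega$. A function $f:\Omega\to A$ \emph{merges} the pair $\{x,y\}$ if $f(x)=f(y)$. A family of functions, or its index set, is \emph{separating} if no pair is merged by all its members.

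\begin{lemma}\label{lem:build}
Let $A=\F_2^\ell$. Let $(f_e)_{e\in\cE}$ be a family of functions $A^k\to A$ that includes the $k$ coordinate functions, indexed by $I\subseteq\cE$, and suppose that $\cE\setminus I$ is separating. Let $\cU$ be a collection of separating subsets of $\cE$ with $I\in\cU$. Then there is a uniform star with hyperedges indexed by $\cE$ that has every member of $\cU$ as a view and satisfies
\[
m=1+\sum_{U\in\cU}(|U|+1),\qquad C=k,\qquad P_\ell=k\ell .
\]
The key is obtained by the scheme of Lemma~\ref{lem:codes}(b).
\end{lemma}
\begin{IEEEproof}
Take one leaf with view $U$ for each $U\in\cU$. Let $s_e$ be the number of members of $\cU$ containing $e$. For each $e$, add $s_e$ leaves with view $\cE\setminus\{e\}$. Every hyperedge now contains exactly $\sum_{e'}s_{e'}=\sum_U|U|$ leaves, so the star is uniform and $m$ is as stated.

Each added view contains $I$ or $\cE\setminus I$. Hence all views are separating, and Lemma~\ref{lem:codes}(b) gives $P_\ell\ge k\ell$. A separating set has at least $k$ elements, and the view $I$ has exactly $k$. Thus $C=k$ and $P_\ell=k\ell$.
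\end{IEEEproof}

\section{Nonlinear keys at blocklength one}\label{sec:one}

We first show that allowing messages of degree two can multiply the key length by an unbounded factor.

\begin{theorem}\label{thm:two}
For every $k\ge2$ there is a uniform star on $m\le2^{37k}$ parties with
\[
P_1=C=k\qquad\text{and}\qquad L_1=2 .
\]
In the scheme giving $k$ bits, only the anchor speaks, and each bit it sends is a polynomial of degree at most two in the source bits.
\end{theorem}

\begin{IEEEproof}
Let $\Omega=\F_2^k$, and draw $32k$ independent uniform polynomial functions of degree at most two on $\Omega$. The values of one such function at up to six distinct points are independent and uniform. For $k=2$ this holds because every function has degree at most two. For $k\ge3$ it holds because the dual of the second-order Reed--Muller code has minimum distance 8 \cite[Ch.~13]{MS}.

Consider three pairs, not necessarily distinct, that are not the three sides of a triangle. They form a forest, so a random function merges none of them with probability at least $1/8$. There are fewer than $2^{6k}$ such triples, and $(7/8)^{32k}<2^{-6k}$. We may therefore fix the $32k$ functions so that
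\begin{equation}\label{eq:triangle}
\text{if each function merges one of three given pairs, then these pairs form a triangle.}
\end{equation}
Taking the three pairs equal shows that these functions are separating. Add the $k$ coordinate functions, and apply Lemma~\ref{lem:build} with $\cU$ the collection of all separating sets. The resulting star has $P_1=C=k$ with quadratic messages, and $m\le1+(33k+1)2^{33k}\le2^{37k}$. Lemma~\ref{lem:linear}(c) gives $L_1\ge2$.

Suppose that $L_1\ge3$. By Lemma~\ref{lem:codes}(c) there are linear maps $T_e:\F_2^3\to\F_2$ such that, for every $w\ne0$, the set $\{e:T_ew=0\}$ contains no view. This set is then not separating, so some pair $p(w)$ is merged by every $f_e$ with $T_ew=0$.

Let $w,w'$ be distinct and nonzero. Each $T_e$ vanishes on one of $w$, $w'$, $w+w'$. By \eqref{eq:triangle}, the pairs $p(w)$, $p(w')$, $p(w+w')$ form a triangle. Consequently the seven pairs $p(w)$ are distinct, any two of them intersect, and three of them form a triangle. This is impossible, because a pair that meets all three sides of a triangle is one of those sides.
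\end{IEEEproof}

By Lemma~\ref{lem:linear}, the value 2 cannot be lowered on any star with $P_1\ge2$, and the difference $P_1-L_1$ cannot exceed $\log m$ on any star. The ratio $P_1/L_1$ in Theorem~\ref{thm:two} has the largest possible order even among all hypergraphs. This follows from the known sampling argument for packing connected spanning subhypergraphs (see \cite{CCV}), which we record in the form we need.

\begin{proposition}\label{prop:general}
Every connected hypergraph on $m\ge2$ vertices has $L_1\ge C/(20\log m)$.
\end{proposition}
\begin{IEEEproof} See Appendix~\ref{app:one}. \end{IEEEproof}

The blocks used in \cite{MCS} are both uniform and Type-$\cS$. The following explicit example shows that these two properties do not make linear schemes optimal. Its hyperedges are indexed by the balanced Boolean functions on $\F_2^k$. It has one leaf for each set of $k$ such functions that together define a bijection $\F_2^k\to\F_2^k$. We call it the \emph{bijection star} of order $k$.

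\begin{theorem}\label{thm:bijection}
For $k\ge3$, the bijection star of order $k$ is uniform and Type-$\cS$, and has $P_1=C=k$. Linear schemes achieve capacity at every blocklength $n\ge2^k-1$, and at no blocklength $n<2^k/(7k)$.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:one}. \end{IEEEproof}

\section{The loss of linear schemes at every blocklength}\label{sec:all}

We now build stars on which linear schemes remain far from capacity at long blocklengths. The idea is as follows. Suppose that a linear code has rate above two. Then for any two hyperedges $a,b$, some nonzero word $w$ vanishes on both. If the code is admissible, the zero set of $w$ contains no view, and this lets us name a pair $p(w)$ that $f_a$ and $f_b$ both merge with noticeable probability. The linear maps at $a$ and $b$ thus act as short summaries of $f_a$ and $f_b$ from which a common collision can be found. Random functions have no such summaries.\footnote{This step is a lower bound for finding a common collision from simultaneous messages. Related collision problems are studied in communication complexity \cite{GJ}. We use no result from that literature.} The next lemma makes this precise, with few enough functions and small enough views to give the right number of parties.

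\begin{lemma}\label{lem:random}
Let $n\ge2$, $k\ge1$ and $\ell$ be integers with $12\log n\le\ell\le n$. Put $A=\F_2^\ell$ and $N=k2^{4n}$. There are functions $f_1,\dots,f_N:A^k\to A$ with the following property. For every finite field $\F$, every $d\ge1$ with $|\F|^d\le2^n$, and all linear maps $T_1,\dots,T_N:\F^{2d+1}\to\F^d$, there is a nonzero $w\in\F^{2d+1}$ such that $\{a\in[N]:T_aw=0\}$ contains a separating set of size at most $24k$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:all}. \end{IEEEproof}

\begin{proposition}\label{prop:ratetwo}
For $n,k,\ell$ as in Lemma~\ref{lem:random}, there is a uniform star on $m\le2^{96nk}$ parties with $C=k$ and $P_\ell=k\ell$, such that $\lambda(\F,d)\le2d$ whenever $|\F|^d\le2^n$. In particular $L_n\le2n$.
\end{proposition}
\begin{IEEEproof}
The functions of Lemma~\ref{lem:random} are separating, as is seen by taking all $T_a=0$. Add the $k$ coordinate functions, and apply Lemma~\ref{lem:build} with $\cU$ the collection of separating sets of size at most $24k$. Since
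\[
|\cU|\le\sum_{j\le24k}\binom{N+k}{j}\le\Big(\frac{\mathrm e(N+k)}{24k}\Big)^{24k}\le2^{(4n-3)24k},
\]
we have $m\le1+(24k+1)2^{96nk-72k}\le2^{96nk}$.

Any subspace of $(\F^d)^{\cE}$ of dimension greater than $2d$ contains the image of an injective linear map $w\mapsto(T_ew)_{e\in\cE}$ defined on $\F^{2d+1}$. By Lemma~\ref{lem:random}, one of its nonzero words vanishes on a member of $\cU$. So it is not admissible.
\end{IEEEproof}

Repeating hyperedges removes the condition $\ell\ge12\log n$. For the rest of this section put
\[
h=h(\ell,n):=1+\frac{\log n}{\ell}.
\]

\begin{theorem}\label{thm:construction}
For all integers $1\le\ell\le n$ and $k\ge1$ there is a uniform star with $\log m\le10^4\,knh$ and $P_\ell=\ell C$, such that $\lambda(\F,d)\le2dC/k$ whenever $|\F|^d\le2^n$. In particular, every linear scheme of blocklength at most $n$ has rate at most $2C/k$.
\end{theorem}
\begin{IEEEproof}
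Let $g=\lceil96h\rceil\le97h$, and put $\ell'=g\ell$ and $n'=gn$. Then $\ell'\ge96(\ell+\log n)$, so $12\log n\le\ell'/8$. Also $12\log g\le12\log\ell'\le7\ell'/8$, because $\ell'\ge96$. Hence $12\log n'\le\ell'\le n'$, and Proposition~\ref{prop:ratetwo} applies to $n',k,\ell'$. It gives a star with $\log m\le96gnk\le10^4\,knh$.

Replace every hyperedge of this star by $g$ copies. The new star is uniform and has $C=gk$. Its source at blocklength $\ell$ is the old source at blocklength $\ell'$, so $P_\ell=k\ell'=\ell C$. Likewise, a code over $\F^d$ for the new star is a code over $\F^{gd}$ for the old one. If $|\F|^d\le2^n$ then $|\F|^{gd}\le2^{n'}$, and so $\lambda(\F,d)\le2gd=2dC/k$. The last assertion follows from Lemma~\ref{lem:codes}(c).
\end{IEEEproof}

The next theorem shows that this construction is optimal up to constants.

\begin{definition}
For $m\ge2$ and $1\le\ell\le n$, let $\Gamma(m,\ell,n)$ be the supremum of $\frac{P_\ell/\ell}{L_n/n}$ over all stars on at most $m$ parties.
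\end{definition}

\begin{theorem}\label{thm:ratio}
For all $m\ge2$ and $1\le\ell\le n$,
\[
\frac{1+x}{4\cdot10^4}\le\Gamma(m,\ell,n)\le1+3x,\qquad\text{where } x=\frac{\log m}{nh}=\frac{\ell\log m}{n(\ell+\log n)}.
\]
The lower bound holds already for uniform stars with $P_\ell=\ell C$.
\end{theorem}
\begin{IEEEproof}
Write $\Gamma=\Gamma(m,\ell,n)$. Two parties sharing one edge show that $\Gamma\ge1$. Let $k=\lfloor x/10^4\rfloor$. Then $\Gamma\ge k/2$, by Theorem~\ref{thm:construction} if $k\ge1$ and trivially otherwise. Therefore
\[
1+x\le1+10^4(k+1)\le4\cdot10^4\,\Gamma .
\]

For the upper bound, fix a star and let $s$ be as in Lemma~\ref{lem:linear}(b), with $j=\lceil(\log s)/\ell\rceil$. If $s=2^{P_\ell}$, then $L_n/n\ge j\ge P_\ell/\ell$ and the ratio is at most 1. Otherwise $s\ge2$ and $s>n/\ell$. Then $j\ge1$ and $j\ge(\log n-\log\ell)/\ell\ge h-2$, so $3j\ge j+2\ge h$. This gives $L_n\ge nh/3$. By Lemma~\ref{lem:linear}(a),
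\[
\frac{P_\ell/\ell}{L_n/n}\le\frac{nC}{L_n}\le1+\frac{\log m}{L_n}\le1+3x .
\]
\end{IEEEproof}

The two ends of the range $1\le\ell\le n$ read as follows.

\begin{corollary}\label{cor:ends}
Consider stars on at most $m$ parties.
\begin{enumerate}
\item[(a)] The supremum of $P_n/L_n$ is $\Theta(1+(\log m)/n)$, uniformly in $m$ and $n$.
\item[(b)] Among the stars with $P_1=C$, the worst case of the least blocklength at which a linear scheme has rate at least $C/2$ is $\Theta(\log m/\log\log m)$ as $m\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), take $\ell=n$ in Theorem~\ref{thm:ratio}, so that $1\le h\le2$. For (b), take $\ell=1$. By Theorem~\ref{thm:ratio}, rate $C/2$ is reached once $n(1+\log n)\ge3\log m$. If instead $5\cdot10^4\,n(1+\log n)\le\log m$, then Theorem~\ref{thm:construction} with $k=5$ gives a star on which it is not reached at any blocklength up to $n$.
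\end{IEEEproof}

Finally we state the consequence for network coding. In a multicast network over an alphabet $A$, each message is a symbol of $A$, each link carries one symbol, and every receiver must recover all the messages. A \emph{linear solution} has $A=\F^d$ for a finite field $\F$ and uses $\F$-linear maps throughout. This covers both scalar ($d=1$) and vector linear solutions.

\begin{corollary}\label{cor:multicast}
There is a constant $c>0$ such that, for every sufficiently large $R$, there are multicast networks with at most $R$ receivers of the following two kinds.
\begin{enumerate}
\item[(a)] The network has three messages and is solvable over an alphabet of size at most $(\log R)^{12}$. It has no linear solution over any alphabet of size at most $R^{1/300}$.
\item[(b)] The network is solvable over the binary alphabet. It has no linear solution over any alphabet of size at most $R^{c/\log\log R}$.
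\end{enumerate}
\end{corollary}
\begin{IEEEproof} See Appendix~\ref{app:all}. \end{IEEEproof}

Since every field of size at least $R$ admits a linear solution \cite{Jaggi}, the lower bound in (a) is optimal apart from the constant in the exponent.

\section{Conclusion}\label{sec:conc}

The stars used as blocks in \cite{MCS} reach capacity with a linear scheme at blocklength one. We have shown that on other uniform stars linearity costs a factor of order $\log m$ at that blocklength, and we have determined how the worst-case factor decays as the blocklength grows. A packing of $n$ copies of a hypergraph, with a linear scheme on each block, is a linear scheme of blocklength $n$. Our limits on linear key rates therefore apply whichever generalization of spanning trees is used for the blocks. They do not bear on the conjectures in \cite{MCS}, which place no restriction on the blocklength.

Three questions remain. For stars with $P_1=C$, the worst-case blocklength that linear schemes need to achieve capacity exactly is $\Omega(\log m/\log\log m)$ by Corollary~\ref{cor:ends} and $O(\log m)$ by \cite{Jaggi}, and we do not know its order. We also do not know whether the upper bound in Theorem~\ref{thm:ratio} extends, up to a constant, to all connected hypergraphs for all $\ell\le n$. Proposition~\ref{prop:general} shows that it does for bounded $n$. Lastly, it would be useful to know the largest gain from nonlinearity when the hyperedge size is fixed.

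\appendices

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:codes}]
The transcript and the key are functions of $\xi=(\xi_e)_{e\in\cE}$, and every value of $\xi$ has positive probability.

(a) Take an optimal scheme and fix a transcript that occurs. The key is uniform and independent of the transcript, so every key value occurs together with this transcript. Choose one corresponding value of $\xi$ for each key value. If two of the chosen words agreed on a view, the leaf with that view would compute the same key from both. Hence they form an admissible code.

(b) Given $\xi_I$, the announced vectors are independent and uniform. So the transcript is independent of $\xi_I$. Leaf $i$ learns $f_e(\xi_I)$ for every $e\in\cE_i$, either directly or by subtracting $\xi_e$. By admissibility these values determine the whole word $(f_e(\xi_I))_{e\in\cE}$, and with it $\xi_I$.

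(c) Let $W$ be an admissible subspace and write $A^{\cE}=W\oplus W'$. The two components of $\xi$ are independent and uniform. Let the anchor announce the $W'$-component. Each leaf then knows the $W$-component on its view, and hence knows all of it. So $L_n\ge\dim W$.

Conversely, take a linear scheme with key alphabet $\cK$. Let $V$ be the kernel of the linear map $\xi\mapsto F$. For each leaf $i$, let $V_i$ consist of the vectors of $V$ that vanish on $\cE_i$. Adding a vector of $V_i$ to $\xi$ changes neither the transcript nor the observation of leaf $i$, so it does not change the key. The key is therefore constant on the cosets of $V'=\sum_iV_i$. It takes every value on $V$, because it is independent of $F$. Thus a complement $W$ of $V'$ in $V$ has $\dim W\ge\log|\cK|$. Since $W\cap V_i=\{0\}$ for all $i$, the subspace $W$ is admissible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear}]
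In each part we exhibit an admissible subspace and apply Lemma~\ref{lem:codes}(c).

(a) Let $D$ be the set of vectors in $(\F_2^n)^{\cE}$ that vanish on some view. Then $|D|\le(m-1)2^{n(|\cE|-C)}$. Let $W$ be a maximal subspace with $W\cap D=\{0\}$. If some $v$ lay outside $W+D$, then $W\cup(W+v)$ would be a larger such subspace. Hence $|W||D|\ge2^{n|\cE|}$, which gives the bound.

(b) By Lemma~\ref{lem:codes}(a) there is an admissible code with $s$ words $c^{1},\dots,c^{s}$ over $\F_2^\ell$. After a translation we may assume that $c^1=0$. Define the \emph{type} of a hyperedge $e$ to be $\tau_e=(c^2_e,\dots,c^s_e)$. A type consists of $\ell(s-1)\le n$ bits, so we may regard the types as distinct elements of $\F_{2^n}$.

If $r$ distinct types occur in a view, the words have at most $2^{\ell r}$ distinct restrictions to that view. Hence every view contains at least $j=\lceil(\log s)/\ell\rceil$ distinct types. Consider the Reed--Solomon code
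\[
\{(\varphi(\tau_e))_{e\in\cE}:\varphi\in\F_{2^n}[z],\ \deg\varphi<j\}.
\]
A nonzero $\varphi$ has fewer than $j$ roots, so its word does not vanish on any view. The code is thus admissible and has dimension $nj$ over $\F_2$.

(c) Take an admissible binary code with three words $0,c^2,c^3$, and let $\tau_e=(c^2_e,c^3_e)$. Every view contains two distinct nonzero types, since otherwise the three words would have at most two distinct restrictions to it. These two types span $\F_2^2$. Hence $\{(\langle\tau_e,y\rangle)_{e\in\cE}:y\in\F_2^2\}$ is admissible and has dimension 2.
\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:one}}\label{app:one}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:general}]
A connected spanning subhypergraph gives one key bit by a linear scheme. Each party announces the pairwise sums of the bits it sees in the subhypergraph. The transcript determines these bits exactly up to flipping all of them, so any one of them is a perfect key. Edge-disjoint subhypergraphs give independent keys. In particular $L_1\ge1$.

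Let $r=\lceil4\log m\rceil\le5\log m$. If $C<r$ we are done, so assume that $s=\lfloor C/r\rfloor\ge1$. Give every hyperedge an independent uniform label in $[s]\times[r]$. Fix $i\in[s]$, start with no hyperedges, and add those labelled $(i,1),\dots,(i,r)$ in $r$ rounds.

Suppose that there are $z\ge2$ components before round $j$. By \eqref{eq:cap} applied to partitions with two parts, each component has at least $C$ hyperedges that meet both it and its complement. None of them has been added yet. Conditionally on the earlier rounds, they receive the label $(i,j)$ independently, each with probability at least $1/(sr)\ge1/C$. So each component is joined to another with probability at least $1-1/\mathrm e$. The expected number of components after the round is then at most $z-z(1-1/\mathrm e)/2\le0.7z$.

The expectation of $z-1$ therefore shrinks by a factor of at least $0.7$ in each round. After $r$ rounds the subhypergraph is disconnected with probability at most $0.7^rm\le2^{-r/2}m\le1/2$. Hence some labelling gives at least $s/2$ edge-disjoint connected spanning subhypergraphs, and $L_1\ge s/2\ge C/(4r)\ge C/(20\log m)$.
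\end{IEEEproof}

The proof of Theorem~\ref{thm:bijection} turns a linear code into a graph colouring, an idea used for multicast in \cite{LL,Cai}. It relies on the following theorem of Frankl and Wilson \cite{FW}. If $s$ is a prime power and no two members of a family of $(2s-1)$-subsets of a $v$-set meet in exactly $s-1$ points, then the family has at most $\binom{v}{s-1}$ members.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bijection}]
The permutations of $\F_2^k$ act transitively on the balanced functions and permute the views, so the star is uniform. All views have size $k$, so it is Type-$\cS$ with $C=k$. The coordinate functions are balanced and every view is separating, so Lemma~\ref{lem:codes}(b) gives $P_1=k$. For $n\ge2^k-1$, Lemma~\ref{lem:linear}(b) with $\ell=1$ gives $L_n=nk$.

Now suppose that $L_n=nk$. By Lemma~\ref{lem:codes}(c) there are binary $n\times nk$ matrices $T_f$, one for each balanced $f$, such that stacking the $k$ matrices of any view gives an invertible matrix. Colour $f$ by the first row of $T_f$. This uses at most $2^{nk}$ colours, and two functions in a common view get different colours.

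Put $s=2^{k-2}$. If the supports of two balanced functions meet in exactly $s$ points, the two functions divide $\F_2^k$ into four equal cells. Numbering the points of each cell with $k-2$ further bits extends them to a bijection. So they lie in a common view and get different colours.

Consider only the functions with $f(0)=1$, and delete the point $0$ from their supports. We obtain a colouring of all $(2s-1)$-subsets of a $(4s-1)$-set in which no two sets of the same colour meet in exactly $s-1$ points. By the Frankl--Wilson theorem,
\[
2^{nk}\ge\binom{4s-1}{2s-1}\Big/\binom{4s-1}{s-1}=\prod_{j=0}^{s-1}\frac{2s+1+j}{s+j}\ge\Big(\frac32\Big)^s .
\]
Hence $nk\ge2^{k-2}\log(3/2)\ge2^k/7$.
\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:all}}\label{app:all}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:random}]
The assumptions $n\ge2$ and $12\log n\le n$ force $n\ge64$. Put
\[
Q=2^\ell,\qquad q=Q^{1/6},\qquad u=\lceil q^2\rceil .
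\]
Then $q\ge n^2\ge64$ and $u\le2q^2$. The set $\Omega=A^k$ has fewer than $Q^{2k}=q^{12k}$ pairs.

Fix one field of each prime power order. Any two linear maps $T,T':\F^{2d+1}\to\F^d$ have a common nonzero kernel vector. Fix one such vector $w(T,T')$ for each choice of $\F,d,T,T'$.

A \emph{strategy} consists of a field $\F$, an integer $d\ge1$ with $|\F|^d\le2^n$, linear maps $T_1,\dots,T_N:\F^{2d+1}\to\F^d$, and an assignment of a pair $p(w)$ to every nonzero $w\in\F^{2d+1}$. For $a,b\in[N]$ write $p_{ab}=p(w(T_a,T_b))$. Given functions $f_1,\dots,f_N$, the strategy \emph{wins at} $(a,b)$ if $f_a$ and $f_b$ both merge $p_{ab}$. It is \emph{successful} if it wins at $N^2/q$ or more elements of $[N]^2$.

\medskip
\noindent\textbf{Step 1: If the property fails for $f_1,\dots,f_N$, some strategy is successful.}

Take $\F,d,T_1,\dots,T_N$ for which it fails. Fix $w\ne0$ and let $Z_w=\{a:T_aw=0\}$. Start with the set $\Pi$ of all pairs and repeat the following operation for as long as possible. If $\Pi$ is nonempty and there are $a,b\in Z_w$, possibly equal, such that at most $|\Pi|/q$ pairs of $\Pi$ are merged by both $f_a$ and $f_b$, replace $\Pi$ by the set of those pairs.

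Initially $|\Pi|<q^{12k}$, so there are at most $12k$ operations. If $\Pi$ became empty, the at most $24k$ indices used would form a separating subset of $Z_w$, contrary to our assumption. The process therefore stops at a nonempty set $\Pi_w$. For all $a,b\in Z_w$, more than $|\Pi_w|/q$ of its pairs are merged by both $f_a$ and $f_b$.

Now draw each $p(w)$ uniformly from $\Pi_w$. For every $(a,b)$, both $a$ and $b$ belong to $Z_{w(T_a,T_b)}$, so the strategy wins at $(a,b)$ with probability greater than $1/q$. Hence some choice of $p$ is successful.

\medskip
\noindent\textbf{Step 2: There are at most $2^{(3n^2+1)N}$ strategies.}

We have $|\F|\le2^n$ and $d\le n$, so there are at most $2^{2n}$ choices of $(\F,d)$. For each of them there are $|\F|^{d(2d+1)}\le2^{3n^2}$ choices of each $T_a$. The space $\F^{2d+1}$ has at most $2^{3n}$ vectors and there are at most $2^{2kn}$ pairs, so there are at most $2^{2kn2^{3n}}$ choices of $p$. The bound follows from $2n+2kn2^{3n}\le k2^{4n}=N$.

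\medskip
\noindent\textbf{Step 3: A fixed strategy is very unlikely to succeed on random functions.}

Draw $f_1,\dots,f_N$ independently and uniformly from all functions $\Omega\to A$. Let $\mathcal D$ be the event that every pair is merged by at most $2N/Q$ of them. Since $N/Q\ge k2^{3n}$, the Chernoff bound gives
\begin{equation}\label{eq:D}
\Pr(\mathcal D^c)\le Q^{2k}\exp(-N/(3Q))\le2^{2kn}\exp(-k2^{3n}/3)<1/2 .
\end{equation}

Fix a strategy, so that the pairs $p_{ab}$ are not random. Call a sequence $(b_1,\dots,b_u)\in[N]^u$ \emph{fresh for $a$} if each pair $p_{ab_j}$ contains a point outside $p_{ab_1}\cup\dots\cup p_{ab_{j-1}}$. Let $Y_a$ be the number of sequences that are fresh for $a$ and for which $f_a$ merges all of $p_{ab_1},\dots,p_{ab_u}$. The variable $Y_a$ depends only on $f_a$, so $Y_1,\dots,Y_N$ are independent.

Along a fresh sequence, each pair contains a point at which $f_a$ has not yet been examined. The pair is therefore merged with conditional probability $1/Q$. Thus $\mathbb E Y_a\le(N/Q)^u$, and Markov's inequality gives
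\begin{equation}\label{eq:markov}
\Pr\big(Y_a\ge(N/(4q))^u\big)\le(4q/Q)^u=(4/q^5)^u\le2^{-8u}.
\end{equation}

Suppose that $\mathcal D$ holds and the strategy is successful. Call $a$ \emph{heavy} if the strategy wins at $(a,b)$ for at least $N/(2q)$ indices $b$. The indices that are not heavy account for at most $N^2/(2q)$ wins, so at least $N/(2q)$ indices are heavy.

Fix a heavy $a$, and build a fresh sequence one term at a time, using only indices $b$ for which the strategy wins at $(a,b)$. At any stage the earlier pairs cover fewer than $2u$ points, and fewer than $2u^2$ pairs lie within those points. If a winning index $b$ has $p_{ab}$ equal to one of these pairs, then $f_b$ merges that pair. By $\mathcal D$, the number of such $b$ is at most
\[
2u^2\cdot\frac{2N}{Q}\le\frac{16N}{q^2}\le\frac{N}{4q}.
\]
At least $N/(4q)$ choices therefore remain at every stage. The function $f_a$ merges all the chosen pairs, so $Y_a\ge(N/(4q))^u$.

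We have shown that the event in \eqref{eq:markov} occurs for at least $N/(2q)$ indices $a$. There are at most $2^N$ possible sets of such indices. By independence, and since $u\ge q^2$ and $q\ge n^2$,
\begin{equation}\label{eq:fixed}
\Pr(\mathcal D\text{ holds and the strategy is successful})\le2^N\,2^{-8uN/(2q)}\le2^{(1-4n^2)N}.
\end{equation}

\medskip
\noindent\textbf{Step 4: The union bound.}

By Step 2 and \eqref{eq:fixed}, the probability that $\mathcal D$ holds and some strategy is successful is at most $2^{(2-n^2)N}<1/2$. Together with \eqref{eq:D}, this shows that for some $f_1,\dots,f_N$ no strategy is successful. By Step 1, these functions have the required property.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:multicast}]
Given a star of capacity $C$, form a network with a source holding $C$ messages, one relay for each hyperedge, and one receiver for each leaf. The source has one link to each relay, and relay $e$ has one link to each receiver whose view contains $e$.

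An admissible code with $|A|^C$ words gives a solution over $A$, in which the source sends a codeword and the relays forward their symbols. By Lemma~\ref{lem:codes}(a), the network is thus solvable over an alphabet of size $2^\ell$ whenever $P_\ell=\ell C$. Conversely, in a linear solution over $\F^d$, the words leaving the source form an admissible subspace of dimension $dC$. So there is no such solution when $\lambda(\F,d)<dC$.

For (a), apply Proposition~\ref{prop:ratetwo} with $k=3$, $n=\lfloor(\log R)/288\rfloor$ and $\ell=\lceil12\log n\rceil$. For large $R$ we have $\ell\le n$, $m\le R$, $2^\ell\le2n^{12}\le(\log R)^{12}$ and $2^n\ge R^{1/300}$. Moreover $\lambda(\F,d)\le2d<dC$ whenever $|\F|^d\le2^n$.

For (b), apply Theorem~\ref{thm:construction} with $\ell=1$, $k=3$ and the largest $n$ such that $3\cdot10^4\,n(1+\log n)\le\log R$. Then $m\le R$ and $n=\Omega(\log R/\log\log R)$, and $\lambda(\F,d)\le2dC/3$ whenever $|\F|^d\le2^n$.
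\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, 1993.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.

\bibitem{CZ} C.~Chan and L.~Zheng, ``Mutual dependence for secret key agreement,'' in \emph{Proc. CISS}, 2010.

\bibitem{NN} S.~Nitinawarat and P.~Narayan, ``Perfect omniscience, perfect secrecy, and Steiner tree packing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.

\bibitem{ChanLin} C.~Chan, ``Linear perfect secret key agreement,'' in \emph{Proc. IEEE ITW}, 2011.

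\bibitem{ChanDelay} C.~Chan, ``Delay of linear perfect secret key agreement,'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{CH} T.~A. Courtade and T.~R. Halford, ``Coded cooperative data exchange for a secret key,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.

\bibitem{CKVZ} C.~Chan, N.~Kashyap, P.~K. Vippathalla, and Q.~Zhou, ``One-shot perfect secret key agreement for finite linear sources,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{MCS} M.~Mukherjee, S.~Chatterjee, and A.~Sethi, ``Perfect secret key generation for a class of hypergraphical sources,'' arXiv:2601.10697, 2026.

\bibitem{LYC} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, 2003.

\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

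\bibitem{LL} A.~Rasala Lehman and E.~Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. ACM--SIAM SODA}, 2004.

\bibitem{DFZ04} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linearity and solvability in multicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{Riis} S.~Riis, ``Linear versus non-linear Boolean functions in network flow,'' in \emph{Proc. CISS}, 2004.

\bibitem{EW} T.~Etzion and A.~Wachter-Zeh, ``Vector network coding based on subspace codes outperforms scalar linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1512.06352.

\bibitem{Cai} H.~Cai, J.~Chrisnata, T.~Etzion, M.~Schwartz, and A.~Wachter-Zeh, ``Network-coding solutions for minimal combination networks and their sub-networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1901.01058.

\bibitem{DFZ05} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.

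\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{CCV} G.~C\u{a}linescu, C.~Chekuri, and J.~Vondr\'ak, ``Disjoint bases in a polymatroid,'' \emph{Random Structures \& Algorithms}, vol.~35, no.~4, 2009.

\bibitem{GJ} M.~G\"o\"os and S.~Jain, ``Communication complexity of collision,'' in \emph{Proc. APPROX/RANDOM}, 2022.

\bibitem{FW} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.

\end{thebibliography}

\end{document}
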